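# Tight Computational Limits of Fast-Mixing Steady-State Control in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-reversible dynamics can reach equilibrium much sooner than reversible ones, but a controller benefits only if such dynamics can be found. We study this question for the *fast-mixing steady-state* (FMSS) problem. The input is a known tabular ergodic *Markov decision process* (MDP), and the output is a stationary policy that realizes a target distribution exactly. We show that the existing singular-value relaxation can select an arbitrarily slow policy although another policy reaches the target in two steps. Minimizing the *numerical radius* removes this failure. If some policy reaches the target exactly in $k$ steps, the resulting polynomial-time algorithm achieves *second-largest eigenvalue modulus* (SLEM) at most $\cos\frac{\pi}{k+1}+\varepsilon$. Our main result is that achieving $\cos\frac{\pi}{k+1}-\varepsilon$ is NP-hard, for all fixed $k\ge2$ and $\varepsilon>0$. The algorithm also achieves mixing time $O(T_*^2\log(1/\eta_{\min}))$, where $T_*$ is the optimum and $\eta_{\min}$ is the smallest target probability. Unless P = NP, this worst-case guarantee is optimal up to a constant factor, logarithm included. The number of actions in the hard instances grows with the input.

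## 1. Introduction

A steady-state controller should bring a system to a prescribed equilibrium, and it should do so quickly. In an ergodic *Markov decision process* (MDP), the first requirement is a linear feasibility problem (Akshay et al., 2013). Corso, Mussi & Metelli (2026) added the second and called the result the *fast-mixing steady-state* (FMSS) problem. Since the *second-largest eigenvalue modulus* (SLEM) is not convex in the policy, they minimize the *second-largest singular value* (SLSV). In their examples, the fastest policies are the most non-normal ones, and they ask for an objective that can exploit non-normality.

Earlier work settles special cases. The SLEM of a reversible *Markov chain* (MC) can be minimized by semidefinite programming (Boyd et al., 2004). Non-reversibility can give a square-root speedup (Diaconis et al., 2000), and lifting gives essentially no more (Chen et al., 1999). For *lazy* chains, the SLSV determines the mixing time up to a square and a logarithm (Fill, 1991; Chatterjee, 2025, Theorems 1.3 and 1.4). On the negative side, exact minimization of the spectral radius over affine families of nonnegative matrices is NP-hard (Fercoq, 2011; Vlassis, 2012), as are related stabilization problems (Blondel & Tsitsiklis, 1997). These results leave open how close an efficient algorithm can come to the fastest policy.

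In this paper, we give matching upper and lower bounds for that question (Table 1). The upper bounds combine classical operator inequalities with a change of objective. The lower bounds are the main contribution. Unless P = NP, they apply to every polynomial-time method, convex or not.

*Table 1.* Guarantees for stationary policies that realize the target exactly. Here $\varepsilon\in(0,1)$ is fixed, $c>0$ is universal, and the number of actions is part of the input.

| Some policy has | Achievable in polynomial time | NP-hard to achieve |
|---|---|---|
| exact convergence in $k\ge2$ steps, $k$ fixed | SLEM $\le\cos\frac{\pi}{k+1}+\varepsilon$ | SLEM $\le\cos\frac{\pi}{k+1}-\varepsilon$ |
| SLEM $0$ | SLEM $\le1-\lvert\mathcal S\rvert^{-2}$ | SLEM $\le1-\lvert\mathcal S\rvert^{-2+\varepsilon}$ |
| mixing time $\le T$ | mixing time $O(T^2\ln\frac1{\eta_{\min}})$ | mixing time $\le cT^2\ln\frac1{\eta_{\min}}$ |

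**Original Contributions.**

- In Section 3, we give an eight-state MDP on which SLSV minimization loses an unbounded factor, and we formulate the numerical-radius program.
- In Section 4, we establish the three guarantees of Table 1, without laziness, reversibility, or normality.
- In Section 5, we establish the three lower bounds. The main tool embeds linearly constrained families of killed random walks into MDPs and preserves their exact convergence time.

The proofs are in Appendices A–E.

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_s$ for a coordinate vector. For a matrix $\mathbf A$, the spectral radius is $\operatorname{spr}(\mathbf A)$, the spectral norm is $\|\mathbf A\|_2$, and the largest absolute row sum is $\|\mathbf A\|_\infty$. Policies are denoted by $u$, so $\pi$ is always the number.

**Markov Decision Processes.** An MDP has finite state and action spaces $\mathcal S,\mathcal A$, with $|\mathcal S|\ge2$, and transition probabilities $p(s'|s,a)$. Policies are stationary and randomized. A policy $u$ induces the matrix $\mathbf P^u(s,s')=\sum_a u(a|s)p(s'|s,a)$. The MDP is *ergodic* if every $\mathbf P^u$ is irreducible and aperiodic. Given a positive target distribution $\boldsymbol\eta$, the *admissible* policies form the polytope
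$$\mathcal U=\{u:\boldsymbol\eta^\top\mathbf P^u=\boldsymbol\eta^\top\}.$$

**Spectrum and Mixing.** For $u\in\mathcal U$ and $\mathbf D=\operatorname{diag}(\boldsymbol\eta)$, set
$$\mathbf E^u=\mathbf P^u-\mathbf 1\boldsymbol\eta^\top,\qquad \mathbf A^u=\mathbf D^{1/2}\mathbf E^u\mathbf D^{-1/2}.$$
Then $(\mathbf E^u)^t=(\mathbf P^u)^t-\mathbf 1\boldsymbol\eta^\top$ for $t\ge1$. The SLEM is $\nu(u)=\operatorname{spr}(\mathbf A^u)$, and the SLSV is $\sigma_2(u)=\|\mathbf A^u\|_2\le1$. The worst-case total variation distance $d(t;u)=\frac12\|(\mathbf E^u)^t\|_\infty$ is nonincreasing in $t$. The mixing time is $t_{\rm mix}(u)=\min\{t\ge1:d(t;u)\le1/8\}$.

**Numerical Radius.** Let $w(\mathbf A)=\max|\mathbf v^*\mathbf A\mathbf v|$, over complex unit vectors $\mathbf v$. This is a norm, and $\operatorname{spr}(\mathbf A)\le w(\mathbf A)\le\|\mathbf A\|_2\le2w(\mathbf A)$. Berger's inequality $w(\mathbf A^t)\le w(\mathbf A)^t$ (see Pearcy, 1966) gives
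$$\|\mathbf A^t\|_2\le2w(\mathbf A)^t.\tag{1}$$

**Theorem 2.1** (Haagerup & de la Harpe, 1992). *If $\|\mathbf A\|_2\le1$ and $\mathbf A^k=0$, then $w(\mathbf A)\le\cos\frac{\pi}{k+1}$.*

**Satisfiability.** Our reductions start from the following result. Its case $q=1$ is 3-SAT.

**Theorem 2.2** (Austrin et al., 2017). *Fix an integer $q\ge1$, and consider CNF formulas with $2q+1$ literals per clause. It is NP-hard to distinguish unsatisfiable formulas from those in which some assignment makes at least $q$ literals true in every clause.*

## 3. Problem Formulation

In this section, we cast FMSS as an approximation problem and explain why a new objective is needed.

### 3.1. Approximate Fast-Mixing Control

An *instance* is an ergodic MDP and a target $\boldsymbol\eta$, listed explicitly with rational entries, such that $\mathcal U\ne\emptyset$. An algorithm must return a rational admissible policy. We write $T_*=\min_{u\in\mathcal U}t_{\rm mix}(u)$.

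An admissible policy is **$k$-exact** if $d(k;u)=0$. From every initial state, its state distribution at time $k$ is exactly $\boldsymbol\eta$. This is the MC analogue of deadbeat control, and it implies SLEM zero.

### 3.2. Choice of the Objective Function

The program of Corso et al. (2026) minimizes $\sigma_2$ over $\mathcal U$. It can miss even a 2-exact policy by an arbitrary margin.

**Proposition 3.1.** *For every rational $\varepsilon\in(0,1)$, there is an instance with eight states, two actions, a uniform target, and a 2-exact policy, whose unique SLSV minimizer has SLEM $1-\varepsilon$.*

The SLSV measures how much information about the state survives one step. It does not distinguish information that persists from information that the next step will erase. The numerical radius compares an observable with *itself* one step later. We therefore consider
$$\underset{u\in\mathcal U}{\text{minimize}}\quad w(\mathbf A^u).\tag{2}$$
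Numerical-radius minimization has been studied in linear control (e.g., Lewis & Overton, 2020). Program (2) is a semidefinite program: $w(\mathbf A)\le\lambda$ holds if and only if some Hermitian $\mathbf Z$ satisfies
$$\begin{pmatrix}\lambda\mathbf I+\mathbf Z&\mathbf A\\ \mathbf A^*&\lambda\mathbf I-\mathbf Z\end{pmatrix}\succeq0\tag{3}$$
(Ando, 1973; Mathias, 1993).

## 4. Analysis of the Optimization Problem

In this section, we compare a solution of Program (2) with the fastest admissible policy.

**Theorem 4.1** (Upper Bounds). *Given an instance and a rational $\varepsilon>0$, one can compute in polynomial time an admissible policy $\hat u$ with the following properties.*

*(a) If a $k$-exact policy exists, then $\nu(\hat u)\le\cos\frac{\pi}{k+1}+\varepsilon$, and for all $t\ge1$,*
$$d(t;\hat u)\le\eta_{\min}^{-1/2}\left(\cos\tfrac{\pi}{k+1}+\varepsilon\right)^t.$$

*(b) If some admissible policy has SLEM zero, then $\nu(\hat u)\le1-|\mathcal S|^{-2}$.*

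*(c) In every case, $t_{\rm mix}(\hat u)\le\lceil4T_*^2\ln(8/\sqrt{\eta_{\min}})\rceil$.*

The algorithm needs neither $k$ nor $T_*$. On the instances of Proposition 3.1, it achieves SLEM at most $1/2$, up to the chosen accuracy.

**Remark 4.1** (Lazy MDPs). Suppose that $p(s|s,a)\ge1/2$ for all $s,a$. Then $2\mathbf P^u-\mathbf I$ is a contraction of $\ell^2(\boldsymbol\eta)$, so $\|\mathbf P^uf\|_{\boldsymbol\eta}^2\le\operatorname{Re}\langle f,\mathbf P^uf\rangle_{\boldsymbol\eta}$. Hence $\sigma_2^2\le w\le\sigma_2$, and the gaps $1-\sigma_2$ and $1-w$ agree within a factor of two. Program (2) extends to all ergodic MDPs the quadratic guarantee that the SLSV has on lazy ones.

## 5. Lower Bounds

In this section, we show that each guarantee in Theorem 4.1 is tight.

**Theorem 5.1** (Lower Bounds). *Each of the following distinctions is NP-hard, even when all transition probabilities are positive. The number of actions is part of the input.*

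*(a) Fix $k\ge2$ and $\varepsilon\in(0,1)$. For a uniform target, distinguish instances with a $k$-exact policy from those in which every admissible $u$ has*
$$\nu(u)>\cos\tfrac{\pi}{k+1}-\varepsilon.$$

*(b) Fix $\varepsilon\in(0,1)$. For a general target, distinguish instances with an admissible policy of SLEM zero from those in which every admissible $u$ has*
$$\nu(u)>1-|\mathcal S|^{-2+\varepsilon}.$$

*(c) For a uniform target and $k$ given in the input, distinguish instances with a $k$-exact policy from those in which every admissible $u$ has*
$$t_{\rm mix}(u)>c\,k^2\ln|\mathcal S|,$$
*where $c>0$ is universal. This is hard both with $k=\Theta(\log^3|\mathcal S|)$ and with $|\mathcal S|^{1/7}\le k\le|\mathcal S|$.*

The SLEM of a rational policy can be approximated in polynomial time, and $d(t;u)$ can be computed for polynomially bounded $t$. Finding policies as in the last column of Table 1 is therefore NP-hard too. For example, when the target can be reached exactly in two steps, the threshold for the SLEM is exactly $1/2$. The two regimes in (c) show that the logarithm can neither be removed nor replaced by $\log T_*$.

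### 5.1. From Linear Equations to MDPs

We first restate Theorem 2.2 in terms of linear equations. Linear programs whose solutions must avoid an interval around $1/2$ were studied by Brakensiek & Guruswami (2019). Let $I_q=[\frac q{2q+1},\frac{q+1}{2q+1}]$.

**Lemma 5.2.** *Fix $q\ge1$. Consider systems of $J\le n$ linear equations with integer coefficients whose solution set $\mathcal F\subseteq[0,1]^n$ is nonempty. It is NP-hard to distinguish:*

- *Yes: $\mathcal F$ contains a point of $\{0,1\}^n$.*
- *No: every point of $\mathcal F$ has a coordinate in $I_q$.*

A *gadget* is a pair $\mathbf B_0,\mathbf B_1$ of nonnegative rational matrices on a finite set $\mathcal Y$, with all row and column sums at most one. It has *depth $k$* if $\mathbf B_0^k=\mathbf B_1^k=0$. Put $\mathbf B_\theta=(1-\theta)\mathbf B_0+\theta\mathbf B_1$. This matrix describes a killed walk, and $\|\mathbf B_\theta^t\|_\infty$ is its largest probability of surviving $t$ steps.

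**Lemma 5.3** (Embedding). *Take a system as in Lemma 5.2, a gadget of depth $k\ge2$, and an integer $R\ge2$. Let $\rho=1-1/R$ and $M=3n|\mathcal Y|+2n+2J$. In time polynomial in $R$ and the size of these data, one can build an instance with $2n$ actions and positive transition probabilities such that:*

*(i) If $\mathcal F$ contains a Boolean point, a $k$-exact policy exists.*

*(ii) For every admissible $u$, there is $\boldsymbol\theta\in\mathcal F$ such that, for all $i\in[n]$ and $t\ge1$,*
$$\nu(u)\ge\rho\operatorname{spr}(\mathbf B_{\theta_i}),\qquad d(t;u)\ge\rho^t\|\mathbf B_{\theta_i}^t\|_\infty-1/R.$$

*One may choose either a uniform target on $2RM$ states or a non-uniform target on $M+1$ states.*

A policy chooses its actions separately in each state. The embedding couples these choices through the stationarity equations, and it does so without adding a step to the convergence time. An extra step would lose the sharp constant in Theorem 5.1(a).

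### 5.2. Gadgets

It remains to find walks that die quickly under either pure action and survive for a long time under a mixture.

**Lemma 5.4.** *The following gadgets exist and can be built in time polynomial in their size.*

*(a) For $k\ge2$: depth $k$, $|\mathcal Y|=k$, and*
$$\operatorname{spr}(\mathbf B_\theta)=2\sqrt{\theta(1-\theta)}\cos\tfrac{\pi}{k+1}.$$

*(b) For integers $K\ge105$: depth $K+1$, $|\mathcal Y|=8K+4$, and*
$$\operatorname{spr}(\mathbf B_\theta)\ge1-800/(K-5)^2\quad\text{for }\theta\in I_1.$$

*(c) For sufficiently large integers $K$ and integers $20\le\Lambda\le K^{1/3}$: depth $2K$, $|\mathcal Y|\le16K2^\Lambda$, and*
$$\|\mathbf B_\theta^t\|_\infty\ge\tfrac12\quad\text{for }\theta\in I_1\text{ and }t\le K^2\Lambda/20000.$$

Pure actions keep moving in one direction, as in the persistent walks of Diaconis et al. (2000), whereas the relevant mixtures diffuse. Gadget (a) is the extremal shift for Theorem 2.1, paired with its transpose. Gadget (c) adds a weak inward drift. Drift concentrates mass, which would violate the column-sum constraint, so the excess is passed to layers of geometrically increasing size. Crossing these layers produces the logarithm.

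## 6. Conclusions

Replacing the SLSV by the numerical radius gives FMSS a guarantee on every ergodic MDP with a realizable target. Unless P = NP, no polynomial-time method improves its worst-case guarantees beyond the slack in Table 1. This answers, in the worst case, the question of Corso et al. (2026) about how far non-normality can be exploited.

Our lower bounds use many actions, stationary policies, and exact realization of the target. Three questions remain: (i) whether the same thresholds hold with two actions; (ii) whether they survive a constant error in the stationary distribution; and (iii) how the best achievable mixing time depends on $|\mathcal S|$ when $T_*$ is constant, a regime that Theorem 5.1(c) does not cover.

## A. An Eight-State MDP

*Proof of Proposition 3.1.* The states are $(x,y,z)\in\{\pm1\}^3$. Given the state and the action, the coordinates of the next state are independent signs with means
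$$\big((1-\varepsilon)y,\ 0,\ (1-\varepsilon)z\big)\ \text{ under action }0,\qquad\big((1-\varepsilon/2)y,\ 0,\ 0\big)\ \text{ under action }1.$$
All transition probabilities are positive, and both constant policies preserve the uniform distribution. Under action 1, the next state depends only on $y$, and $y$ is uniform after one step. Always playing action 1 is therefore 2-exact.

The monomials $x^iy^jz^l$, with $i,j,l\in\{0,1\}$, form an orthonormal basis of $\ell^2(\boldsymbol\eta)$. Always playing action 0 maps such a monomial to $0$ if $j=1$, and to $(1-\varepsilon)^{i+l}y^iz^l$ otherwise. These images are orthogonal, so the SLSV is $1-\varepsilon$. Since $z$ is an eigenfunction, the SLEM is also $1-\varepsilon$.

Any other admissible $u$ plays action 1 with positive probability in some state. For $f(x,y,z)=x$, we then have $|\mathbf P^uf|\ge1-\varepsilon$ everywhere, with strict inequality in that state. Thus $\sigma_2(u)>1-\varepsilon$. ∎

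## B. Analysis of the Optimization Problem

**Lemma B.1.** *Let $u$ be admissible, $w=w(\mathbf A^u)$, and $T=t_{\rm mix}(u)$. Then*
$$d(t;u)\le\eta_{\min}^{-1/2}w^t\quad(t\ge1),\qquad w\le\cos\tfrac{\pi}{4T}.$$

*Proof.* Drop the superscript $u$. If $|f|\le1$, then
$$|(\mathbf E^tf)(s)|\le\eta_{\min}^{-1/2}\|\mathbf E^tf\|_{\boldsymbol\eta}\le\eta_{\min}^{-1/2}\|\mathbf A^t\|_2.$$
Together with (1), this proves the first bound.

The $T$-th power of $\mathbf E$ has norm at most $1/4$ on $\ell^\infty$ and at most $2$ on $\ell^1(\boldsymbol\eta)$. By interpolation, its norm on $\ell^2(\boldsymbol\eta)$ is at most $1/\sqrt2$.

Since $\mathbf E$ annihilates constants and has mean-zero range, some complex mean-zero unit vector $f$ satisfies $\sum_s\eta(s)\overline{f(s)}(\mathbf Ef)(s)=we^{\mathrm i\vartheta}$ for a real $\vartheta$. Let $(S_t)$ be the stationary chain and put $F_t=e^{-\mathrm i\vartheta t}f(S_t)$. These are unit vectors for the real inner product $\operatorname{Re}\mathbb E[\overline FF']$. Consecutive vectors form the angle $\arccos w$. The angle between $F_0$ and $F_T$ is at least $\arccos(1/\sqrt2)=\pi/4$. The triangle inequality for angles gives $T\arccos w\ge\pi/4$. ∎

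*Proof of Theorem 4.1.* We first bound $T_*$. Linear programming gives a rational admissible policy $u_0$. Let $p_0$ be the smallest positive entry of $\mathbf P^{u_0}$, and let $m=|\mathcal S|^2$. By Wielandt's bound for primitive matrices, every entry of $(\mathbf P^{u_0})^m$ is positive, hence at least $p_0^m$. Doeblin's bound gives $d(jm;u_0)\le(1-p_0^m)^j$. Thus $T_*\le\overline T:=3m\lceil p_0^{-m}\rceil$, a number of polynomial bit length.

Set
$$\varepsilon'=\min\left\{\varepsilon,\ \frac1{2|\mathcal S|^2},\ \frac1{25\overline T^2}\right\}.$$
The convex function $u\mapsto w(\mathbf A^u)$ can be evaluated to any number of bits in polynomial time through (3). Apply the ellipsoid method in the affine hull of the rational polytope $\mathcal U$ (Grötschel et al., 1988, Chapter 4). If necessary, take a short step toward a relative interior point to restore exact membership. This gives, in polynomial time, a rational $\hat u\in\mathcal U$ that is $\varepsilon'$-optimal for (2).

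Part (a) follows from Theorem 2.1, the inequality $\nu\le w$, and Lemma B.1.

For the other parts, we use that $(1-\cos x)/x^2$ decreases on $(0,\pi/2]$. In (b), $\mathbf A^u$ is nilpotent for some admissible $u$, so its $|\mathcal S|$-th power vanishes. Theorem 2.1 gives
$$\nu(\hat u)\le1-\frac4{(|\mathcal S|+1)^2}+\frac1{2|\mathcal S|^2}\le1-\frac1{|\mathcal S|^2}.$$
In (c), Lemma B.1 applied to an optimal policy gives
$$w(\mathbf A^{\hat u})\le1-\frac{1-\cos(\pi/4)}{T_*^2}+\frac1{25T_*^2}\le1-\frac1{4T_*^2}.$$
Hence $d(t;\hat u)\le\eta_{\min}^{-1/2}e^{-t/(4T_*^2)}$, which is at most $1/8$ at the stated time. ∎

## C. From Linear Equations to MDPs

### C.1. Proof of Lemma 5.2

Take a formula from Theorem 2.2. Give a positive literal the value $\theta_i$ and a negative literal the value $1-\theta_i$. For each clause, introduce $q+1$ new slack unknowns in $[0,1]$ and require
$$\text{sum of literal values}-\text{sum of slacks}=q.$$
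The system is feasible: set the original unknowns and one slack per clause to $1/2$, and the other slacks to zero. An assignment with at least $q$ true literals per clause extends to a Boolean solution.

Conversely, suppose that a solution has no coordinate in $I_q$. Every clause has a literal of value at least $q/(2q+1)$. Since $I_q$ is symmetric about $1/2$, that value exceeds $1/2$. Rounding therefore satisfies the formula. ∎

### C.2. Proof of Lemma 5.3

Write the equations as $\sum_ic_{ji}\theta_i=c_{j0}$ for $j\in[J]$.

**States and target.** Let $N=2RM$. The state space has three parts:

- The *gadget states* are $\mathcal X=[n]\times\mathcal Y$.
- The *check states* $\mathcal C$ consist of a pair $\chi^+,\chi^-$ for each of $n+J+|\mathcal X|$ checks $\chi$, defined below.
- The *hub* $\mathcal H$ has either $N-M$ states or one state.

Each of the $M$ states in $\mathcal X\cup\mathcal C$ has target mass $1/N$. The remaining mass $\kappa=1-1/(2R)$ is divided equally over $\mathcal H$. The two hub sizes give the two versions of the lemma.

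**Actions.** Actions are pairs $(i,b)\in[n]\times\{0,1\}$. In a gadget state, only the bit $b$ matters. Let
$$\delta_\theta(y')=1-\sum_y\mathbf B_\theta(y,y')\in[0,1].$$
For each state and action, define a row vector $W(s,a)$ whose entry at $(i',y')\in\mathcal X$ is
$$\begin{cases}\mathbb 1\{i'=i\}\,\mathbf B_b(y,y'),&s=(i,y)\in\mathcal X,\ a=(\cdot,b),\\[2pt] 0,&s\in\mathcal C,\\[2pt] \dfrac{n\,\mathbb 1\{i'=i\}\,\delta_b(y')-1}{N\kappa},&s\in\mathcal H,\ a=(i,b).\end{cases}$$
Its entries sum to a number in $[0,1]$ when $s\in\mathcal X$, and to a nonpositive number when $s\in\mathcal H$.

**Checks.** Each check $\chi$ has a function $g_\chi(s,a)$, which is zero except as specified below. It encodes the condition
$$\sum_{s,a}\eta(s)u(a|s)g_\chi(s,a)=0.\tag{4}$$
Let $\bar u$ be the average of $u(\cdot|s)$ over $s\in\mathcal H$.

1. For $i\in[n]$, set $g_\chi(s,(i',b))=n\mathbb 1\{i'=i\}-1$ on $\mathcal H$. Then (4) says $\bar u(i,0)+\bar u(i,1)=1/n$.
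2. For $j\in[J]$, set $g_\chi(s,(i,b))=nbc_{ji}-c_{j0}$ on $\mathcal H$. Then (4) says $\sum_ic_{ji}\,n\bar u(i,1)=c_{j0}$.
3. For $x=(i,y)\in\mathcal X$, choose a bit $b_y$ such that row $y$ of $\mathbf B_{b_y}$ is nonzero. Set $g_\chi(x,(\cdot,b))=\mathbb 1\{b=b_y\}$, and set $g_\chi(s,a)=-\frac n{N\kappa}\mathbb 1\{a=(i,b_y)\}$ on $\mathcal H$. Then (4) says that $x$ uses the bit $b_y$ with probability $n\bar u(i,b_y)$. If row $y$ vanishes in both matrices, take $g_\chi=0$; the action at $x$ is then irrelevant.

**Transitions.** Let $\mathbf L$ be the $\mathcal X\times\mathcal S$ matrix with rows $\mathbf e_x^\top-\boldsymbol\eta^\top$. Set $\tau=1/(2RN(1+\max_{\chi,s,a}|g_\chi(s,a)|))$ and
$$p(\cdot|s,a)=\boldsymbol\eta^\top+\rho\,W(s,a)\mathbf L+\tau\sum_\chi g_\chi(s,a)(\mathbf e_{\chi^+}-\mathbf e_{\chi^-})^\top.\tag{5}$$
Each row sums to one. The first two terms equal $(1-\rho W\mathbf 1)\boldsymbol\eta^\top+\rho W$, with $W$ extended by zero outside $\mathcal X$.

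For $s\notin\mathcal H$, this vector has entries at least $1/(RN)$. For $s\in\mathcal H$, its entries on $\mathcal X$ are at least $(1-\rho/\kappa)/N>0$, and its other entries are at least $1/N$. The last term of (5) changes only entries on $\mathcal C$, each by less than $1/(2RN)$. All transition probabilities are thus positive, and the MDP is ergodic.

**Admissible policies.** Averaging (5) over the actions of a policy $u$ gives
$$\mathbf E:=\mathbf P^u-\mathbf 1\boldsymbol\eta^\top=\rho\mathbf W\mathbf L+\mathbf G,$$
where $\mathbf W$ averages the rows $W(s,a)$ and $\mathbf G$ averages the last term. The policy is admissible if and only if $\boldsymbol\eta^\top\mathbf E=0$. Columns $\chi^+$ and $\chi^-$ of $\mathbf L$ are equal. Subtracting their stationarity equations shows that admissibility implies (4) for every $\chi$.

Conversely, assume (4) for every $\chi$, so that $\boldsymbol\eta^\top\mathbf G=0$. By checks 1 and 2, the numbers $\theta_i=n\bar u(i,1)$ define a point of $\mathcal F$. By check 3, the rows of $\mathbf W$ indexed by $\mathcal X$ form the block-diagonal matrix
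$$\mathbf B=\operatorname{diag}(\mathbf B_{\theta_1},\dots,\mathbf B_{\theta_n}).$$
Adding the contributions of $\mathcal X$ and $\mathcal H$ gives
$$(\boldsymbol\eta^\top\mathbf W)(i,y)=\frac{1-\delta_{\theta_i}(y)}N+\frac{\delta_{\theta_i}(y)-1}N=0.$$
So $u$ is admissible.

Now let $u$ be admissible. The matrix $\mathbf G$ has nonzero columns only on $\mathcal C$, while $\mathbf W$ and $\mathbf G$ have zero rows on $\mathcal C$. Writing $\mathbf G_{\mathcal X}$ for the rows of $\mathbf G$ indexed by $\mathcal X$, we obtain
$$\mathbf G\mathbf W=0,\qquad\mathbf G^2=0,\qquad\mathbf L\mathbf W=\mathbf B,\qquad\mathbf L\mathbf G=\mathbf G_{\mathcal X}.\tag{6}$$

**Proof of (ii).** By (6), $\mathbf E\mathbf W=\rho\mathbf W\mathbf B$. Suppose that $\mathbf B\mathbf v=\lambda\mathbf v$ with $\lambda\ne0$ and $\mathbf v\ne0$. The vector $\mathbf W\mathbf v$ restricts to $\lambda\mathbf v$ on $\mathcal X$, so it is nonzero. It is an eigenvector of $\mathbf E$ with eigenvalue $\rho\lambda$. This proves the SLEM bound.

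On $\mathcal X\times\mathcal X$, we have $\mathbf P^u\ge\rho\mathbf B$ entrywise. Starting from $x\in\mathcal X$, the chain is therefore in $\mathcal X$ at time $t$ with probability at least $\rho^t(\mathbf B^t\mathbf 1)(x)$. Since $\eta(\mathcal X)\le1/R$, the distance bound follows.

**Feasibility and proof of (i).** Given $\boldsymbol\theta\in\mathcal F$, let every hub state draw $i$ uniformly and then $b\sim\operatorname{Bernoulli}(\theta_i)$. Let each state $(i,y)$ draw $b\sim\operatorname{Bernoulli}(\theta_i)$. All checks hold, so $\mathcal U\ne\emptyset$.

For this policy, every hub row of $\mathbf W$ equals $-\mathbf 1^\top\mathbf B/(N\kappa)$. Hence $\mathbf W=\mathbf Q\mathbf B$ for some matrix $\mathbf Q$. By (6), $\mathbf E^2=\rho\mathbf W(\rho\mathbf B\mathbf L+\mathbf G_{\mathcal X})$, and so
$$\mathbf E^k=\rho^{k-1}\mathbf W\mathbf B^{k-2}(\rho\mathbf B\mathbf L+\mathbf G_{\mathcal X})=\rho^{k-1}\mathbf Q\left(\rho\mathbf B^k\mathbf L+\mathbf B^{k-1}\mathbf G_{\mathcal X}\right).$$

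Suppose that $\boldsymbol\theta$ is Boolean, so that $\mathbf B^k=0$. Row $x=(i,y)$ of $\mathbf G_{\mathcal X}$ can be nonzero only if $\theta_i=b_y$. In that case, row $x$ of $\mathbf B$ is nonzero by the choice of $b_y$. Since $\mathbf B\ge0$ and $\mathbf B^{k-1}\mathbf B=0$, column $x$ of $\mathbf B^{k-1}$ must vanish. Thus $\mathbf B^{k-1}\mathbf G_{\mathcal X}=0$ and $\mathbf E^k=0$. ∎

## D. Gadgets

### D.1. Proof of Lemma 5.4(a)

On $\mathcal Y=[k]$, let $\mathbf B_1(y,y')=\mathbb 1\{y'=y+1\}$ and $\mathbf B_0=\mathbf B_1^\top$. Both have zero $k$-th power. The tridiagonal Toeplitz matrix $\mathbf B_\theta$ has eigenvalues $2\sqrt{\theta(1-\theta)}\cos\frac{j\pi}{k+1}$ for $j\in[k]$. ∎

### D.2. Proof of Lemma 5.4(b)

A state consists of a position $x\in\mathbb Z$ and two signs $v_0,v_1$. The *basic move* with bit $b$ replaces $x$ by $x+2v_b$, keeps $v_b$, and resamples $v_{1-b}$ uniformly. This kernel is doubly stochastic on $\mathbb Z\times\{\pm1\}^2$. Killing the walk when $|x|>K$ gives a gadget on $8K+4$ states. Under a fixed bit, the direction never changes, so the gadget has depth $K+1$.

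For $\theta\in I_1=[1/3,2/3]$, define the corrected position
$$z=x+\gamma_0v_0+\gamma_1v_1,\qquad\gamma_0=\frac{2(1-\theta)}\theta,\quad\gamma_1=\frac{2\theta}{1-\theta}.$$
We have $\gamma_0,\gamma_1\le4$ and $|z-x|\le5$. When $b\sim\operatorname{Bernoulli}(\theta)$, the increment $\zeta$ of $z$ in a basic move satisfies
$$|\zeta|\le10,\qquad\mathbb E\zeta=(1-\theta)(2v_0-\gamma_1v_1)+\theta(2v_1-\gamma_0v_0)=0.\tag{7}$$

Let $K_0=K-5\ge100$ and $f(z)=\max\{1-z^2/K_0^2,0\}^2$. This function vanishes on killed states, so $\mathbf B_\theta f=\mathbb Ef(z+\zeta)$. It is continuously differentiable, satisfies $f''\ge-4/K_0^2$ almost everywhere, and is convex on each of the half-lines $|z|\ge K_0/\sqrt3$.

If $|z|\ge0.7K_0$, then (7) and Jensen's inequality give $\mathbb Ef(z+\zeta)\ge f(z)$. Otherwise $f(z)\ge1/4$, and Taylor's formula gives
$$\mathbb Ef(z+\zeta)\ge f(z)-200/K_0^2\ge(1-800/K_0^2)f(z).$$
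Thus $\mathbf B_\theta f\ge(1-800/K_0^2)f$ for a nonzero $f\ge0$. Iterating this inequality proves the spectral-radius bound. ∎

### D.3. Proof of Lemma 5.4(c)

**Construction.** Put
$$\alpha(x)=\frac1{K-x},\qquad\beta(x)=\frac1{K+x},$$
$$\omega(x)=500\big(\alpha(x+1)-\alpha(x)+\beta(x-1)-\beta(x)\big).$$
The live states are $(x,v_0,v_1,\ell)$, with integers $|x|\le K-\sqrt K$ and $0\le\ell\le\Lambda$. We call $\ell$ the *layer*. A step with bit $b$ has three stages:

1. Make the basic move, reaching position $\tilde x$.
2. Set $x'=\tilde x+\xi$. Here $\xi=-1$ with probability $500\alpha(\tilde x)$, $\xi=1$ with probability $500\beta(\tilde x)$, and $\xi=0$ otherwise.
3. Increase $\ell$ by one with probability $2\omega(x')$.

The walk is killed if the resulting state is not live. For large $K$, all these probabilities are valid. Under a fixed bit $b$, each step advances by at least one in direction $v_b$. The walk therefore dies within $2K$ steps.

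**Column sums.** Place mass $2^\ell$ on each live state in layer $\ell$. After stage 1, each point of layer $\ell$ carries mass at most $2^\ell$. After stage 2, it carries at most $2^\ell(1+\omega)$, with $\omega$ evaluated at its position. After stage 3, it carries at most
$$(1+\omega)\big(2^\ell(1-2\omega)+2^{\ell-1}\cdot2\omega\big)=2^\ell(1-\omega^2)\le2^\ell.$$
Replace each state in layer $\ell$ by $2^\ell$ copies, choosing a copy uniformly on arrival. Row and column sums are now at most one, and survival probabilities are unchanged. We obtain a gadget of depth $2K$ with at most $16K2^\Lambda$ states.

**Drift estimates.** Fix $\theta\in I_1$, and let $z$ be the corrected position of Appendix D.2. Define
$$\phi(z)=\frac{K^2}{K^2-z^2},\qquad\psi=\alpha-\beta,\qquad r=\alpha^2+\beta^2.$$
On $(-K,K)$, we have $\phi=K^2\alpha\beta\ge1$, $\phi'/\phi=\psi$, and $\phi''/\phi=\psi^2+r\le2r$.

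Below, $\psi$ and $r$ without an argument are evaluated at the current position $x$. Asymptotic terms are uniform over live states and $\theta\in I_1$ as $K\to\infty$. At a live position, $\alpha,\beta\le K^{-1/2}$. Moving the argument by at most 16 therefore multiplies $\alpha,\beta,r,\phi$ by $1+o(1)$ and changes $\psi$ by $O(r)$.

The increment $z'-z=\zeta+\xi$ has absolute value at most 11. By (7), its mean is $-500\,\mathbb E\psi(\tilde x)=-500\psi+O(r)$. Since $|\psi|\le\sqrt r=o(1)$, Taylor's formula gives
$$\frac{\mathbb E\phi(z')}{\phi(z)}\le1-500\psi^2+(121+o(1))r.$$
As $\min\{\alpha,\beta\}\le1/K$, we have $2\alpha\beta\le r/4+4/K^2$. Hence $\psi^2\ge3r/4-4/K^2$, and for large $K$,
$$\frac{\mathbb E\phi(z')}{\phi(z)}\le1-253r+\frac{2000}{K^2}.\tag{8}$$

We draw two consequences. First, $r\ge2\alpha\beta\ge\phi(z)/K^2$, so
$$\mathbb E\phi(z')-\phi(z)\le\frac{\phi(z)\,(2000-250\phi(z))}{K^2}\le\frac{4000}{K^2}.\tag{9}$$
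Second, let $V=(5/4)^\ell\phi(z)$. Conditionally on the first two stages, stage 3 multiplies the expectation of $V$ by $1+\omega(x')/2=1+(250+o(1))r$. The negative term in (8) absorbs this factor, so
$$\mathbb EV'\le(1+2000/K^2)V.\tag{10}$$

**Survival.** Start at $x=0$ and $\ell=0$, so that $V=\phi(z)\le2$. Freeze the walk at its first non-live state. There $|z|\le K-\sqrt K+8<K$, so $\phi$ is still defined, and (9) and (10) hold trivially afterward. For $t\le K^2\Lambda/20000$, they yield
$$\mathbb E\phi(z_t)\le2+\Lambda/5,\qquad\mathbb EV_t\le2e^{\Lambda/10}.$$

A walk killed because $\ell>\Lambda$ has $V\ge(5/4)^\Lambda$. By Markov's inequality, this happens by time $t$ with probability at most $2e^{\Lambda/10}(4/5)^\Lambda\le1/4$, since $\Lambda\ge20$.

A walk killed because $|x|>K-\sqrt K$ has $\phi(z)\ge K/(2\sqrt K+10)\ge\sqrt K/3$. This happens by time $t$ with probability at most $3(2+\Lambda/5)/\sqrt K$. That is at most $1/4$ for large $K$, since $\Lambda\le K^{1/3}$.

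The walk thus survives with probability at least $1/2$. ∎

## E. Proof of Theorem 5.1

In each part, we apply Lemma 5.3 to a system from Lemma 5.2 and the corresponding gadget of Lemma 5.4. Adding unconstrained unknowns lets us assume that $n$ is large. A Yes system gives an instance with a $k$-exact policy, where $k$ is the depth of the gadget. For a No system, Lemma 5.3(ii) applies to every admissible $u$ with some $\theta_i\in I_q$. It remains to choose the parameters.

*(a)* Use the uniform version. For $\theta\in I_q$, we have $4\theta(1-\theta)\ge1-(2q+1)^{-2}$. Choose constants $q$ and $R$ such that
$$(1-1/R)\sqrt{1-(2q+1)^{-2}}\ge1-\varepsilon.$$
In the No case,
$$\nu(u)\ge(1-\varepsilon)\cos\tfrac\pi{k+1}>\cos\tfrac\pi{k+1}-\varepsilon.$$

*(b)* Take $q=1$, $K=n^{\lceil2/\varepsilon\rceil}$, $R=K^2$, and the version with one hub state. Then $|\mathcal S|=O(nK)=O(K^{1+\varepsilon/2})$, so $|\mathcal S|^{2-\varepsilon}=O(K^{2-\varepsilon^2/2})$. In the Yes case, a $(K+1)$-exact policy exists, and it has SLEM zero. In the No case, for large $n$,
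$$1-\nu(u)\le\frac1{K^2}+\frac{800}{(K-5)^2}<|\mathcal S|^{-2+\varepsilon}.$$

*(c)* Take $q=1$, $\Lambda=\lceil\log_2n\rceil$, $R=n^3$, and the uniform version. Let $K$ be either $\Lambda^3$ or $n$, and put $k=2K$. Then $|\mathcal Y|\le32n^2$ and $M=O(n^3)$. For large $n$, we have $2n\le|\mathcal S|\le n^7$, so $\ln|\mathcal S|\le5\Lambda$. The two choices of $K$ give the two stated regimes for $k$.

Let $t=\lfloor K^2\Lambda/20000\rfloor$. Then $\rho^t\ge1-t/R\ge1/2$. In the No case, every admissible $u$ has $d(t;u)\ge1/4-1/R>1/8$. Therefore
$$t_{\rm mix}(u)>\frac{K^2\Lambda}{20000}\ge\frac{k^2\ln|\mathcal S|}{400000}.$$

All three reductions run in deterministic polynomial time. ∎
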